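# A Short Proof of the Minimax Lower Bound for Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Eldar and Görtz bounded from below the worst case mean squared error (MSE) of every scheme that learns a dictionary from noisy linear combinations of its columns. Their main theorem assumes only that the coefficient vector has a covariance matrix, and its proof combines a random packing with Fano's inequality. We give a short proof that uses no packing, no hypothesis test and no information measure. The reference dictionary is perturbed by independent random signs, and the posterior mean of each sign is computed by Bayes' rule. This yields the theorem with the constant $3/16$ in place of $1/320$, and in every signal dimension $m\ge 2$. One more likelihood computation gives their bound for sparse Gaussian coefficients, improved by a factor proportional to the sparsity and freed from the restricted isometry and low signal to noise ratio (SNR) assumptions.

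## I. Introduction

Large collections of signals are easier to store and process when each signal is a combination of a few atoms from a common dictionary. If no suitable dictionary is known beforehand, it has to be inferred from the signals. This task is called *dictionary learning* (DL). Its standard statistical model is

$$
\mathbf y_k=\mathbf D\mathbf x_k+\mathbf w_k,\qquad k=1,\dots,N, \tag{1}
$$

with an unknown dictionary $\mathbf D\in\mathbb R^{m\times p}$, unobserved random coefficients $\mathbf x_k$ of covariance $\boldsymbol\Sigma_x$, and white Gaussian noise $\mathbf w_k$ of variance $\sigma^2$. The smallest worst case MSE achievable by an estimator of $\mathbf D$ is the minimax risk $\varepsilon^*$.

*a) Prior Art:* Building on [2], Jung, Eldar and Görtz studied dictionaries with unit-norm columns within distance $r\le 2\sqrt p$ of a reference dictionary. Their main theorem [1, Thm. III.1] states that, if $p(m-1)\ge 50$, then

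$$
\varepsilon^*\ \ge\ \frac1{320}\min\left\{r^2,\ \frac{\sigma^2}{N\|\boldsymbol\Sigma_x\|_2}\left(\frac{p(m-1)}{10}-1\right)\right\}. \tag{2}
$$

The proof rests on five lemmas. Hoeffding's inequality and a union bound produce exponentially many well separated sign patterns, which are turned into dictionaries. The mutual information between the data and a random member of this family is bounded through Kullback–Leibler (KL) divergences. Markov's inequality then converts an estimator into a decoder, to which Fano's inequality is applied.

Shakeri, Bajwa and Sarwate [3] follow the same plan for Kronecker-structured dictionaries. More recently, Peng [4] obtained minimax rates for a different question, the recovery of nearly coincident atoms in fixed dimensions. We are not aware of an earlier proof of (2) that avoids packings and Fano's inequality.

*b) Contribution:* We prove a stronger form of (2) from Bayes' rule, Bessel's inequality, the optimality of the conditional mean, and the inequality $|\tanh t|\le|t|$. No result of [1] and no general minimax theorem is invoked. The same argument strengthens the other two lower bounds of [1]. The upper bound in [1, Thm. III.4] concerns a particular algorithm and is not treated here.

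The ingredients have known origins.

- Perturbing each atom by signs in its orthogonal complement, and handing the coefficients to the estimator as side information, are both ideas used in [1].
- Keeping the whole cube of sign patterns and treating one coordinate at a time is Assouad's idea [5]; see also [6].
- The hyperbolic tangent formula for the posterior mean of a sign is classical; see, e.g., [7, Eq. (16)].
- For an equiprobable sign, Lemma IV.2 below is a form of the known inequality between triangular discrimination and Jeffreys divergence; see, e.g., [8].

Our contribution is to combine them into a direct proof. It also omits the steps of a textbook application of Assouad's lemma, which would round the estimate, bound the testing error by total variation, and pass to a KL divergence by Pinsker's inequality.

Section II fixes the model, Section III states the bounds, and Section IV proves them.

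We write $[k]=\{1,\dots,k\}$ and denote the $j$th standard basis vector by $\mathbf e_j$. For matrices, $\langle\mathbf A,\mathbf B\rangle=\operatorname{Tr}\{\mathbf A^T\mathbf B\}$, and $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. The $j$th columns of $\mathbf D$, $\mathbf D_0$ and $\widehat{\mathbf D}$ are $\mathbf d_j$, $\mathbf d_{0,j}$ and $\widehat{\mathbf d}_j$. The $j$th entry of $\mathbf x_k$ is $x_{k,j}$.

## II. Problem Formulation

### A. Basic Setup

The model is that of [1]. Collecting the vectors in (1) as columns gives

$$
\mathbf Y=\mathbf D\mathbf X+\mathbf W .
$$

The columns of $\mathbf X\in\mathbb R^{p\times N}$ are i.i.d. copies of a zero-mean vector $\mathbf x$ with known distribution and finite covariance $\boldsymbol\Sigma_x$. The entries of $\mathbf W$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and are independent of $\mathbf X$. We assume $m\ge2$, which is implied by the condition $p(m-1)\ge50$ in (2).

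Let $\mathcal D$ be the set of $m\times p$ matrices with unit-norm columns. For a known $\mathbf D_0\in\mathcal D$ and a radius $0<r\le2\sqrt p$, the true dictionary lies in

$$
\mathcal X(\mathbf D_0,r)\triangleq\{\mathbf D\in\mathcal D:\ \|\mathbf D-\mathbf D_0\|_{\rm F}<r\}.
$$

### B. The minimax risk

A DL scheme is any measurable map $\mathbf Y\mapsto\widehat{\mathbf D}(\mathbf Y)\in\mathbb R^{m\times p}$. As in [1], every bound concerns the minimax risk over the whole neighborhood,

$$
\varepsilon^*\triangleq\inf_{\widehat{\mathbf D}}\ \sup_{\mathbf D\in\mathcal X(\mathbf D_0,r)}\mathrm E\big\{\|\widehat{\mathbf D}(\mathbf Y)-\mathbf D\|_{\rm F}^2\big\}.
$$

The supremum in this definition is the worst case MSE of $\widehat{\mathbf D}$.

### C. Bayesian lower bounds on the minimax risk

The worst case MSE is at least the average MSE under any distribution on $\mathcal X(\mathbf D_0,r)$. In [1], that distribution is uniform on a codebook, and the receiver has to decode an entire codeword. We instead transmit $p(m-1)$ uncoded signs, one for each degree of freedom of $\mathcal D$. Squared errors add over orthogonal directions, so it suffices to show that each sign is hard to estimate. The minimum distance between the dictionaries plays no role, and hence no code has to be constructed.

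## III. Lower Bounds on the Minimax Risk for DL

Each statement in this section implies the statement with the same number in [1].

### A. General Coefficients

Let $P_x\triangleq\operatorname{Tr}\{\boldsymbol\Sigma_x\}/p$ be the average power of a coefficient.

**Theorem III.1.** *In the setting of Section II,*

$$
\varepsilon^*\ \ge\ \frac3{16}\min\left\{r^2,\ \frac{\sigma^2\,p(m-1)}{N P_x}\right\}, \tag{3}
$$

*where the second entry is read as $+\infty$ if $P_x=0$.*

Since $P_x\le\|\boldsymbol\Sigma_x\|_2$, the bound (3) implies (2), with a factor of at least $60$ to spare. The constant $3/16$ cannot be raised above $1$, because the scheme that always outputs $\mathbf D_0$ has worst case MSE at most $r^2$.

### B. Sparse Coefficients

In the *sparse model*, the support $\mathcal S$ of $\mathbf x$ is uniform among the $s$-element subsets of $[p]$, and $\mathrm E\{\mathbf x_{\mathcal S}\mathbf x_{\mathcal S}^T\mid\mathcal S\}=\sigma_a^2\mathbf I_s$ with $\sigma_a>0$. Then $\boldsymbol\Sigma_x=(s/p)\sigma_a^2\mathbf I_p$. Every $\mathbf D\in\mathcal D$ has $\|\mathbf D\|_{\rm F}^2=p$, so

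$$
\mathrm{SNR}\triangleq\frac{\mathrm E\{\|\mathbf D\mathbf x_k\|_2^2\}}{\mathrm E\{\|\mathbf w_k\|_2^2\}}=\frac{s\sigma_a^2}{m\sigma^2}. \tag{4}
$$

Substituting $P_x=m\sigma^2\,\mathrm{SNR}/p$ into (3) gives the next result.

**Corollary III.2.** *In the sparse model,*

$$
\varepsilon^*\ \ge\ \frac3{16}\min\left\{r^2,\ \frac{p^2(m-1)}{Nm\,\mathrm{SNR}}\right\}.
$$

The version in [1] has the prefactor $1/320$ and the smaller numerator $2p\,(p(m-1)/10-1)$. It also assumes a restricted isometry property (RIP).

More can be said when the non-zero coefficients are Gaussian.

**Theorem III.3.** *In the sparse model, suppose that $\mathbf x_{\mathcal S}\sim\mathcal N(\mathbf 0,\sigma_a^2\mathbf I_s)$ given $\mathcal S$. Then*

$$
\varepsilon^*\ \ge\ \frac3{16}\min\left\{r^2,\ \frac{p^2(m-1)}{N}\left(\frac1{m\,\mathrm{SNR}}+\frac{s}{m^2\,\mathrm{SNR}^2}\right)\right\}. \tag{5}
$$

For comparison, [1, Thm. III.3] assumes the RIP, $p(m-1)\ge50$ and $\mathrm{SNR}\le m/(18\sqrt{80}\,s)$, and concludes that

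$$
\varepsilon^*\ \ge\ \frac1{12960}\min\left\{\frac{r^2}{s},\ \frac{p}{Nm^2\,\mathrm{SNR}^2}\left(\frac{p(m-1)}{10}-1\right)\right\}.
$$

The bound (5) needs none of these three assumptions and is larger by a factor of at least $2430\,s$.

## IV. Proof of the Main Results

We use two facts. The first reduces DL to the estimation of signs, and the second bounds the error in estimating one sign.

Fix $0<\varepsilon\le r^2/4$. Then $\varepsilon\le p$, and we may set

$$
a\triangleq\sqrt{\frac{\varepsilon}{p(m-1)}},\qquad c\triangleq\sqrt{1-\frac\varepsilon p}.
$$

For each $j\in[p]$, complete $\mathbf d_{0,j}$ to an orthonormal basis of $\mathbb R^m$ by vectors $\mathbf u_{1,j},\dots,\mathbf u_{m-1,j}$. Draw i.i.d. uniform signs $b_{i,j}\in\{-1,1\}$, independently of $(\mathbf X,\mathbf W)$, and let $\mathbf D$ have the columns

$$
\mathbf d_j=c\,\mathbf d_{0,j}+a\sum_{i\in[m-1]}b_{i,j}\,\mathbf u_{i,j}. \tag{6}
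$$

From now on, expectations include the average over these signs.

**Lemma IV.1.** *For a DL scheme $\widehat{\mathbf D}$, put $\hat b_{i,j}\triangleq\mathbf u_{i,j}^T\widehat{\mathbf d}_j(\mathbf Y)/a$. The worst case MSE of $\widehat{\mathbf D}$ is at least*

$$
a^2\sum_{i\in[m-1]}\ \sum_{j\in[p]}\mathrm E\{(\hat b_{i,j}-b_{i,j})^2\}.
$$

*Proof.* We have $\|\mathbf d_j\|_2^2=c^2+(m-1)a^2=1$ and

$$
\|\mathbf D-\mathbf D_0\|_{\rm F}^2=2p(1-c)\le2p(1-c^2)=2\varepsilon<r^2 .
$$

Thus $\mathbf D\in\mathcal X(\mathbf D_0,r)$ for every choice of signs, and the worst case MSE is at least $\mathrm E\{\|\widehat{\mathbf D}-\mathbf D\|_{\rm F}^2\}$. Since $\mathbf u_{i,j}^T(\widehat{\mathbf d}_j-\mathbf d_j)=a(\hat b_{i,j}-b_{i,j})$, Bessel's inequality in each column gives the claim. ∎

**Lemma IV.2.** *Let $b\in\{-1,1\}$ be a random sign and $Z$ an observation. Suppose that the posterior probabilities of $b=\pm1$ given $Z$ are proportional to $e^{\pm L}$, where $L=L(Z)$ is integrable. Then every estimator $\hat b=\hat b(Z)$ satisfies*

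$$
\mathrm E\{(\hat b-b)^2\}\ \ge\ 1-\mathrm E\{bL\}.
$$

*Proof.* The MSE is minimized by the conditional mean $\mathrm E\{b\mid Z\}=\tanh L$, and $\tanh^2t\le t\tanh t$ for all real $t$. Hence

$$
\mathrm E\{(\hat b-b)^2\}\ \ge\ 1-\mathrm E\{\tanh^2L\}\ \ge\ 1-\mathrm E\{L\tanh L\}\ =\ 1-\mathrm E\{bL\}. \qquad∎
$$

**Proof of Theorem III.1.** Let $\tau$ be the second entry of the minimum in (3), and take $\varepsilon=\frac14\min\{r^2,\tau\}$.

Fix $(i,j)$ and write $b=b_{i,j}$. Let $Z$ consist of $\mathbf Y$ together with the following side information: $\mathbf X$ and all signs other than $b$. The sign $b$, the noise $\mathbf W$ and the side information are mutually independent. By (6),

$$
\mathbf Y=\mathbf M+b\,\mathbf H+\mathbf W,\qquad \mathbf H\triangleq a\,\mathbf u_{i,j}\mathbf e_j^T\mathbf X,
$$

where $\mathbf M$ and $\mathbf H$ depend only on the side information. The likelihoods $\exp\big(-\|\mathbf Y-\mathbf M\mp\mathbf H\|_{\rm F}^2/(2\sigma^2)\big)$ of $b=\pm1$ are proportional to $e^{\pm L}$, with

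$$
L=\frac{\langle\mathbf Y-\mathbf M,\mathbf H\rangle}{\sigma^2}=\frac{b\,\|\mathbf H\|_{\rm F}^2+\langle\mathbf W,\mathbf H\rangle}{\sigma^2}.
$$

By Bayes' rule, so are the posterior probabilities. The variable $L$ is integrable because $\boldsymbol\Sigma_x$ is finite. As $\mathbf W$ has mean zero and is independent of $(b,\mathbf H)$,

$$
\mathrm E\{bL\}=\frac{\mathrm E\{\|\mathbf H\|_{\rm F}^2\}}{\sigma^2}=\frac{a^2N(\boldsymbol\Sigma_x)_{j,j}}{\sigma^2}.
$$

For any DL scheme, $\hat b_{i,j}$ is a function of $\mathbf Y$ and therefore of $Z$. Lemmas IV.1 and IV.2 now give

$$
\varepsilon^*\ \ge\ a^2\sum_{i,j}\left(1-\frac{a^2N(\boldsymbol\Sigma_x)_{j,j}}{\sigma^2}\right)
=\varepsilon\left(1-\frac{\varepsilon}{\tau}\right)\ \ge\ \frac34\,\varepsilon=\frac3{16}\min\{r^2,\tau\}. \qquad∎
$$

This completes the proof of the main theorem, and hence of (2). For Theorem III.3 we change only the side information, by withholding the coefficients of the atom under consideration. This is possible because the side information may depend on the sign being estimated.

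**Proof of Theorem III.3.** Let $\tau$ be the second entry of the minimum in (5), and again take $\varepsilon=\frac14\min\{r^2,\tau\}$. By (4),

$$
\tau=\frac{p^2(m-1)}{Ns\,\kappa\,\sigma_a^2},\qquad\text{where}\quad \kappa\triangleq\frac{\sigma_a^2}{\sigma^2(\sigma^2+\sigma_a^2)}. \tag{7}
$$

Fix $(i,j)$, and write $b=b_{i,j}$, $\mathbf u=\mathbf u_{i,j}$ and $\mathbf d_j=\mathbf v+ab\,\mathbf u$. The vector $\mathbf v$ depends only on the other signs, is orthogonal to $\mathbf u$, and has $\|\mathbf v\|_2^2=1-a^2$.

Let $Z$ consist of $\mathbf Y$ and the following side information: all signs other than $b$, all rows of $\mathbf X$ other than the $j$th, and the set $\mathcal K=\{k:x_{k,j}\ne0\}$. Given the side information, $b$ is uniform, and the $x_{k,j}$ with $k\in\mathcal K$ are i.i.d. $\mathcal N(0,\sigma_a^2)$ and independent of $(b,\mathbf W)$. Observing $\mathbf Y$ is then equivalent to observing the residuals

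$$
\mathbf z_k\triangleq\mathbf y_k-\sum_{l\ne j}x_{k,l}\,\mathbf d_l=x_{k,j}\,\mathbf d_j+\mathbf w_k,\qquad k\in[N].
$$

Given $b$ and the side information, the residuals are independent. For $k\notin\mathcal K$ they are pure noise. For $k\in\mathcal K$ they are zero-mean Gaussian with covariance

$$
\mathbf C=\sigma^2\mathbf I+\sigma_a^2\,\mathbf d_j\mathbf d_j^T .
$$

Since $\|\mathbf d_j\|_2=1$, the determinant of $\mathbf C$ does not depend on $b$, and $\mathbf C^{-1}=\sigma^{-2}\mathbf I-\kappa\,\mathbf d_j\mathbf d_j^T$. The posterior probabilities of $b=\pm1$ are therefore proportional to $\exp\big(\frac\kappa2\sum_{k\in\mathcal K}(\mathbf v^T\mathbf z_k\pm a\,\mathbf u^T\mathbf z_k)^2\big)$. Expanding the squares shows that they are proportional to $e^{\pm L}$, with the integrable variable

$$
L=\kappa a\sum_{k\in\mathcal K}(\mathbf v^T\mathbf z_k)(\mathbf u^T\mathbf z_k).
$$

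Given $b$ and the side information, each summand has mean $\mathbf v^T\mathbf C\mathbf u=\sigma_a^2(1-a^2)ab$. Using $\mathrm E\{|\mathcal K|\}=Ns/p$ and (7), we find

$$
\mathrm E\{bL\}=\kappa\,\sigma_a^2\,a^2(1-a^2)\frac{Ns}{p}\ \le\ \frac{\varepsilon}{\tau}\ \le\ \frac14 .
$$

Lemmas IV.1 and IV.2 yield $\varepsilon^*\ge\frac34\,a^2p(m-1)=\frac34\,\varepsilon$, which is (5). ∎

The residuals with $k\in\mathcal K$ follow the rank-one spiked covariance model. The factor $1/(\kappa\sigma_a^2)$ in (7) is the effective noise to signal ratio known from minimax bounds for principal component analysis [9].

## V. Conclusion

The minimax lower bound of Jung, Eldar and Görtz follows from the difficulty of estimating one sign in Gaussian noise, summed over the $p(m-1)$ degrees of freedom of a normalized dictionary. Working with squared error throughout removes the packing, the decoder and the mutual information from the proof, and improves the constants. For sparse Gaussian coefficients, the same reduction leaves a single unknown atom, so no assumption on the conditioning of the dictionary is needed.
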